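# Newton steps in p-order cone optimization: an additive upper bound and a matching deterministic lower bound for many equal cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods solve a conic problem in $O(\sqrt\nu\ln(1/\epsilon))$ Newton steps, where $\nu$ is the sum of the barrier parameters of its cones. This has motivated a search for good barriers for the $p$-order cone. We show that the number of Newton steps is governed by a smaller quantity.

Let $\theta=|p-2|/(2p+|p-2|)$, so that $\theta<1/3$. We give a primal-dual method in which a $p$-order cone of dimension $l+1$ contributes only $l^{2\theta}$ to the sum. Exponents above and below 2 may be mixed, and cones with ordinary barriers may be added. The method needs a centered starting point, or a bound on an optimal pair with zero duality gap. Its constants depend only on an upper bound for the exponents and their conjugates.

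We also prove a matching lower bound at constant relative accuracy. Take $k$ equal cones with $p\neq2$ and $l$ large, where $k=1$ or $k$ is sufficiently large in terms of $l$ and $p$. Then every deterministic method that sees the linear constraints only through Newton systems needs $\Omega(\sqrt k\,l^{\theta})$ of them.

## 1 Introduction

We study the primal-dual pair

$$
\begin{array}{lll}
(POCP)&\text{minimize } c^Tz&\text{subject to } Az=b,\ z\in K,\\
(DOCP)&\text{maximize } b^T\pi&\text{subject to } A^T\pi+s=c,\ s\in K^*,
\end{array}
$$

where $K=K_1\times\dots\times K_k\subset\mathbf R^n$ and

$$K_j=\{(r,x)\in\mathbf R\times\mathbf R^{l_j}:\ \|x\|_{p_j}\le r\},\qquad 1<p_j<\infty .$$

The dual cone $K_j^*$ has the conjugate exponent $q_j$. By a *Newton step* we mean the exact solution of one system

$$Hu+v=g,\qquad u\in L,\quad v\in L^\perp, \tag{1}$$

where $L=\ker A$ and $H$ is symmetric positive definite.

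For second order cones, $O(\sqrt k\ln(1/\epsilon))$ steps suffice, whatever their dimensions. For other exponents, Xue and Ye [13] gave a barrier with parameter $200l$. Andersen, Roos and Terlaky [2] obtained $4l+1$ by lifting, and Hildebrand's canonical barrier [6] has parameter at most $l+1$. All of these lead to $O(\sqrt n\ln(1/\epsilon))$ steps.

We ask how many steps are really needed, and answer in terms of

$$\vartheta=\sum_{j=1}^k l_j^{\,2\theta(p_j)},\qquad \theta(p)=\frac{|p-2|}{2p+|p-2|}. \tag{2}$$

Conjugate exponents have the same $\theta$. For example, a cone contributes $l^{2/7}$ when $p=3$ or $3/2$, and $l^{2/5}$ when $p=4$ or $4/3$.

Section 2 gives a path-following method that uses a weaker property than self-concordance. Section 3 verifies this property for the $p$-order cone and obtains a bound of order $\sqrt\vartheta$ steps per digit (Theorem 3.2). Section 4 proves the lower bound for deterministic methods, for one large cone and for sufficiently many equal ones (Theorem 4.1).

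Throughout, $P$ is an upper bound for all $p_j$ and $q_j$. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $P$. We write $\|h\|_H^2=h^THh$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Path following

### 2.1 Proximity functions

For a function $\delta(z,s,\mu)$, let $\delta_z$ and $\delta_s$ be its partial gradients, and let $\dot\delta$ be its derivative along an increment $(\dot z,\dot s,\dot\mu)$.

**Definition 2.1** Let $K$ be a proper cone, and let $\delta$ be a $C^1$ function on an open subset of $\operatorname{int}K\times\operatorname{int}K^*\times(0,\infty)$. It is a *proximity function with parameter* $\vartheta\ge1$ and constant $C$ if the following hold at every point where $\delta\le1$.

1. $z^Ts\le C\vartheta\mu$.
2. There is a matrix $H\succ0$ with the following property. For an increment, put
$$\rho^2=\|\dot z\|_H^2+\|\dot s/\mu\|_{H^{-1}}^2+\vartheta(\dot\mu/\mu)^2 .$$
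Then $|\dot\delta|\le C\rho$. If $\rho\le1/C$, the incremented point is in the domain, and the value there is at most $\delta+\dot\delta+C\rho^2$.
3. If $\delta>0$, then $\mu\,\delta_z^T\delta_s\ge1/C$.

The definition is symmetric in $z$ and $s$, as one sees by replacing $H$ with $H^{-1}/\mu^2$. Ordinary barriers give examples.

**Proposition 2.1** *A cone with a $\nu$-logarithmically homogeneous self-concordant barrier $F$ has a proximity function with parameter $\nu$ and an absolute constant. This function is negative when $s=-\mu F'(z)$.*

**Proof:** We use the standard properties of barriers in [10]. Let $F_*(s)=\sup_z(-z^Ts-F(z))$ and $\tilde z=-F_*'(s/\mu)$. Put

$$\Psi=z^Ts/\mu+F(z)+F_*(s/\mu),\qquad \delta=200\Psi-1,\qquad H=F''(\tilde z).$$

Then $\Psi$ is the Bregman distance of $F$ between $z$ and $\tilde z$. Hence $\Psi\ge t-\ln(1+t)$ for $t=\|z-\tilde z\|_H$, and $\delta\le1$ forces $t\le1/5$. It follows that $F''(z)\asymp H$. Also $F_*''(s/\mu)=H^{-1}$, $\|s/\mu\|_{H^{-1}}=\sqrt\nu$ and $\tilde z^Ts=\nu\mu$. This gives property 1.

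The increment changes $s/\mu$ by $(\dot s/\mu-\dot\mu s/\mu^2)/(1+\dot\mu/\mu)$, so property 2 follows from self-concordance of $F$ and $F_*$. Finally, $\mu\Psi_z^T\Psi_s=(F'(z)-F'(\tilde z))^T(z-\tilde z)\ge\Psi$, which gives property 3. □

### 2.2 The method

Where $0<\delta\le1$, we may assume that

$$\delta_z=\mu H\delta_s. \tag{3}$$

To see this, put $u=\mu\delta_s$ and $g=\delta_z$, and replace $H$ by its BFGS update

$$\hat H=H-\frac{Huu^TH}{u^THu}+\frac{gg^T}{g^Tu},\qquad
\hat H^{-1}=\Big(I-\frac{ug^T}{g^Tu}\Big)H^{-1}\Big(I-\frac{gu^T}{g^Tu}\Big)+\frac{uu^T}{g^Tu}.$$

Then $\hat Hu=g$. Since $\|u\|_H\le C$, $\|g\|_{H^{-1}}\le C$ and $g^Tu\ge1/C$, the two formulas show that $\hat H$ and $H$ agree up to factors depending only on $C$. The use of such updates for primal-dual scaling is due to Tunçel [12]; see also [4].

**Proposition 2.2** *Let $K$ be a product of cones with proximity functions $\delta_j$, parameters $\vartheta_j$ and a common constant $C$. Put $\vartheta=\sum\vartheta_j$, and let $0<\epsilon<1$. Suppose a feasible primal-dual pair satisfies $\delta_j(z^j,s^j,\mu_0)\le0$ for all $j$. Then $O(\sqrt\vartheta\ln(2/\epsilon))$ Newton steps give a feasible pair with $z^Ts\le\epsilon\vartheta\mu_0$. The implied constant depends only on $C$.*

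**Proof:** Let $\Phi=\frac12\sum_j\max(\delta_j,0)^2$. We maintain $\Phi\le1/2$, so that every $\delta_j\le1$. Let $H$ be block diagonal, with blocks from Definition 2.1 that satisfy (3) where $\delta_j>0$. Solve (1) with $g=-\Phi_z$, and put

$$z^+=z+\alpha u,\qquad s^+=s+\alpha\mu v,\qquad \mu^+=(1-\alpha^2/\sqrt\vartheta)\mu,$$

where $\alpha>0$ is a small constant. The linear constraints are preserved.

Since $u^Tv=0$, properties 2 and 3 give

$$\|u\|_H^2+\|v\|_{H^{-1}}^2=\|\Phi_z\|_{H^{-1}}^2\asymp\Phi .$$

The block increments therefore satisfy $\sum\rho_j^2\lesssim\alpha^2$. By (3), the first order change of $\Phi$ due to $z$ and $s$ is

$$\alpha(H^{-1}\Phi_z)^T(Hu+v)=-\alpha\|\Phi_z\|_{H^{-1}}^2.$$

By Cauchy-Schwarz, the first order change due to $\mu$ is $O(\alpha^2)$. The function $\frac12\max(t,0)^2$ is nondecreasing and has a 1-Lipschitz derivative. Property 2 now gives

$$\Phi^+\le(1-c_1\alpha)\Phi+c_2\alpha^2,$$

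with positive constants depending on $C$. For small $\alpha$ this is at most $1/2$. Property 1 gives $z^Ts\le C\vartheta\mu$ at every iterate, and the result follows. □

## 3 The p-order cone

### 3.1 A smoothed gap function

Consider one cone. By the symmetry of Definition 2.1 we may assume $p\ge2\ge q$. Write

$$z=r(1,x),\qquad s=t(1,y),\qquad m=\mu/(rt),\qquad r,t>0.$$

We smooth the power $q$ near zero, as in [3]. For a scalar $\eta$ and $\sigma>0$, let

$$\varphi(\eta,\sigma)=\begin{cases}|\eta|^q,&|\eta|^q\ge\sigma,\\[2pt] \frac q2\sigma^{1-2/q}\eta^2+(1-\frac q2)\sigma,&|\eta|^q<\sigma.\end{cases}$$

This function is $C^1$ and satisfies

$$|\eta|^q\le\varphi\le\max(|\eta|^q,\sigma),\qquad |\varphi_\eta|\le q|\eta|^{q-1},\qquad 0\le\varphi_\sigma\le1.$$

Let $\sigma_i=\kappa(|x_i|^p+m/l)$, where $0<\kappa\le1/(4P^2)$ is a constant fixed below. Put

$$a=1-\|x\|_p^p,\qquad d_0=1-\|y\|_q^q,\qquad d=1-\sum_i\varphi(y_i,\sigma_i),\qquad\gamma=1+x^Ty .$$

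On the set where $a,d>0$, define

$$\Psi(z,s,\mu)=\frac\gamma m-\ln\frac am-\ln\frac dm .$$

Let $\Psi^0\le\Psi$ be the same expression with $d_0$ in place of $d$. Then

$$\Psi^0=z^Ts/\mu+F_p(z)+F_q(s)+2\ln\mu,\qquad F_p(r,w)=-\ln\Big(r-\frac{\|w\|_p^p}{r^{p-1}}\Big)-\ln r .$$

The function $F_p$ is the logarithmic barrier of formulation (26) in [2], which is used there for $p=2$. We shall not need it to be self-concordant.

Both $\Psi$ and Definition 2.1 are invariant under $(z,s,\mu)\mapsto(\lambda z,\lambda's,\lambda\lambda'\mu)$ for $\lambda,\lambda'>0$. We therefore work at a point with $r=t=1$, where $\mu=m$. For increments $\dot z=(\dot r,h)$, $\dot s=(\dot t,h')$ and $\dot\mu$ we have

$$\dot x=h-\dot rx,\qquad\dot y=h'-\dot ty,\qquad\dot m=\dot\mu-m(\dot r+\dot t).$$

Put $w_i=|x_i|^p+|y_i|^q+m/l$ and $D=\operatorname{diag}(w_i^{1-2/p})$. Define a matrix $M\succ0$ and quantities $\tau$ and $E$ by

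$$\|\dot z\|_M^2=\dot r^2+\frac{(s^T\dot z)^2}{m^2}+\frac{\|\dot x\|_D^2}m,\qquad
\tau=\|\dot z\|_M+\frac{\|\dot s\|_{M^{-1}}+|\dot\mu|}m,\qquad E(\dot z)=\frac{\|\dot x\|_p^p}m .$$

**Proposition 3.1** *For a suitable $\kappa=\kappa(P)$, the following hold wherever $r=t=1$ and $\Psi\le7$.*

1. *$\gamma\lesssim m$ and $|\dot\Psi|\lesssim\tau$.*
2. *$m\Psi_z^T\Psi_s\ge\Psi-5$.*
3. *If $\tau+E(\dot z)$ is below a small constant, the incremented point is in the domain, and the value there is at most $\Psi+\dot\Psi+O(\tau^2+E(\dot z))$.*
4. *$E(\dot z)\le l^{p/2-1}\|\dot z\|_M^p$ for all $\dot z$, while $E(m\Psi_s)\lesssim1$.*

**Proof:** Until $\kappa$ is fixed, no constant depends on it.

*Sizes.* Let $G_i=|x_i|^p/p+|y_i|^q/q+x_iy_i\ge0$. Then

$$\Psi^0=\Big(\frac a{pm}-\ln\frac am\Big)+\Big(\frac{d_0}{qm}-\ln\frac{d_0}m\Big)+\frac1m\sum_iG_i .$$

Each bracket is bounded below, and tends to infinity as its ratio tends to $0$ or $\infty$. Since $\Psi=\Psi^0+\ln(d_0/d)\le7$, we get

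$$a\asymp d_0\asymp d\asymp\gamma\asymp m\lesssim1,\qquad \sum_iG_i\lesssim m. \tag{4}$$

In particular, $\|x\|_D^2$ and $\|y\|_{D^{-1}}^2$ are at most $\sum w_i\lesssim1$.

*Norms.* We claim that

$$|\dot r|+|\dot t|+\frac{|\dot m|+|y^T\dot x|+|x^T\dot y|}m+\frac{\|\dot x\|_D+\|\dot y\|_{D^{-1}}}{\sqrt m}\lesssim\tau. \tag{5}$$

The primal terms are bounded by the definition of $M$ and the identity $y^T\dot x=s^T\dot z-\gamma\dot r$.

For the dual terms, pair $\dot s$ with the three vectors $z$, $(1,0)$ and $(-y^T\zeta,\zeta)$, where $\|\zeta\|_D=1$. Their $M$-norms are $O(1)$, $O(1/m)$ and $O(1/\sqrt m)$. The three pairings are $z^T\dot s$, $\dot t$ and $\zeta^T\dot y$. Since $\|\dot s\|_{M^{-1}}\le m\tau$ and $x^T\dot y=z^T\dot s-\gamma\dot t$, this proves (5).

*Part 1.* Write $x^{[p-1]}$ for the vector with entries $\operatorname{sign}(x_i)|x_i|^{p-1}$. We first show that

$$w_i^{2/p-1}\big(x_i^{[p-1]}+y_i\big)^2+w_i^{1-2/p}\big(y_i^{[q-1]}+x_i\big)^2\lesssim G_i+m/l. \tag{6}$$

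The left side is always $O(w_i)$, which settles the case $|x_i|^p+|y_i|^q\le m/l$. Otherwise $w_i\asymp|x_i|^p+|y_i|^q$, and by homogeneity we may take this sum to be 1. With $\xi=-y_i^{[q-1]}$,

$$G_i=(p-1)(x_i-\xi)^2\int_0^1(1-\lambda)\,|\xi+\lambda(x_i-\xi)|^{p-2}\,d\lambda\gtrsim(x_i-\xi)^2,$$

because one of $|x_i|,|\xi|$ is at least $1/2$. Both squares in (6) are $O((x_i-\xi)^2)$, so (6) holds.

Now $\dot a=p\,y^T\dot x-p(x^{[p-1]}+y)^T\dot x$. By (4)–(6) and Cauchy-Schwarz, $|\dot a|\lesssim m\tau$. Similarly $|\dot d_0|\lesssim m\tau$, and (5) gives $|\dot\gamma|\lesssim m\tau$. Hence $|\dot\Psi^0|\lesssim\tau$.

The smoothing affects only the set $I=\{i:|y_i|^q<\sigma_i\}$. For $i\in I$ we have $|x_iy_i|\le\sqrt\kappa\,w_i$, and hence $w_i\le2pG_i+2m/l$. Thus $\sum_Iw_i\lesssim m$. It follows that $0\le d_0-d\lesssim\kappa m$ and, by Cauchy-Schwarz,

$$|\dot d-\dot d_0|\lesssim\sum_{i\in I}\Big(\kappa^{1/p}w_i^{1/p}|\dot y_i|+\kappa w_i^{1/q}|\dot x_i|+\kappa|\dot m|/l\Big)\lesssim\kappa^{1/p}m\tau .$$

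Therefore

$$0\le\Psi-\Psi^0\lesssim\kappa,\qquad|\dot\Psi-\dot\Psi^0|\lesssim\kappa^{1/p}\tau. \tag{7}$$

This proves part 1. By duality of norms, it also gives $\|\Psi_z\|_{M^{-1}}\lesssim1$ and $\|m\Psi_s\|_M\lesssim1$.

*Part 2.* Put $\tilde s=-F_p'(z)$ and $\tilde z=-F_q'(s)$, so that $\tilde s^Tz=\tilde z^Ts=2$. By Young's inequality,

$$\tilde s-(1,0)=a^{-1}\big(1+(p-1)\|x\|_p^p,\ -p\,x^{[p-1]}\big)\in K^*,$$

and likewise $\tilde z-(1,0)\in K$. So $\tilde s^T\tilde z$ is at least the first coordinate of either vector. In particular it is at least $\max(1/a,1/d_0)$. Since $\lambda\ge2\ln\lambda$ for $\lambda>0$,

$$m(\Psi^0_z)^T\Psi^0_s=\fr\gamma m-4+m\,\tilde s^T\tilde z\ \ge\ \frac\gamma m-4+\max\Big(\frac ma,\frac m{d_0}\Big)\ge\Psi^0-4 .$$

By (7), replacing $\Psi^0$ with $\Psi$ changes the two ends of this inequality by $O(\kappa^{1/p})$. We fix $\kappa$ so that the total change is at most 1.

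*Part 3.* Displace $(x,y,m)$ by $(\xi,\eta,\chi)$ with $|\chi|\le m/2$. We claim that the first order Taylor remainders of $|x_i|^p$, $x_iy_i$ and $\varphi(y_i,\sigma_i)$ are

$$O\big(w_i^{1-2/p}\xi_i^2+w_i^{1-2/q}\eta_i^2+(\chi/l)^2/w_i+|\xi_i|^p\big). \tag{8}$$

By homogeneity we may take $w_i=1$. Put $\lambda=|\xi_i|+|\eta_i|+|\chi|/l$. If $\lambda$ is below a small constant, then $\max(|y_i|^q,\sigma_i)\ge\kappa/4$ along the displacement. The three functions have Lipschitz gradients there, so the remainders are $O(\lambda^2)$. Otherwise their values and linear terms are $O(1+\lambda^2+|\xi_i|^p)=O(\lambda^2+|\xi_i|^p)$. This proves (8).

The actual increment produces

$$\xi=\frac{\dot x}{1+\dot r},\qquad \eta=\frac{\dot y}{1+\dot t},\qquad \chi=\dot m+O(m\tau^2).$$

Sum (8) over $i$, and use (5) and the derivative bounds from part 1. Each of $a,d,\gamma,m$ then changes by its derivative, which is $O(m\tau)$, plus $O(m(\tau^2+E))$. By (4), Taylor's formula for $\Psi$ as a function of these four numbers proves part 3.

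*Part 4.* Since $w_i\ge m/l$, we have $\|\dot x\|_p\le\|\dot x\|\le(m/l)^{1/p-1/2}\|\dot x\|_D$. This gives the first bound.

For $\dot z=m\Psi_s$ we have $|\dot r|\le\|\dot z\|_M\lesssim1$ and $h_i=x_i+(m/d)\varphi_\eta(y_i,\sigma_i)$. Hence $|\dot x_i|\lesssim w_i^{1/p}$, and so $\|\dot x\|_p^p\lesssim\|\dot x\|_D^2\lesssim m$. □

### 3.2 The scaling matrix

The dimension enters Proposition 3.1 only through primal increments, and not through those in the direction $\Psi_s$. We therefore increase the scaling matrix in all other directions. This shortens primal steps and lengthens dual steps, until the two errors are equal.

**Theorem 3.1** *Let $\omega=l^{\theta(p)}$. Then*

$$\delta(z,s,\mu)=\omega\big(\Psi(z,s,\omega^2\mu)-6\big)$$

*is a proximity function for the $p$-order cone of dimension $l+1$. Its parameter is $l^{2\theta(p)}$, and its constant depends only on $P$.*

**Proof:** Normalize $r=t=1$. Now $m=\omega^2\mu$, and $\delta\le1$ implies $\Psi\le7$. Properties 1 and 3 of Definition 2.1 follow from parts 1 and 2 of Proposition 3.1.

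For property 2, put $u=m\Psi_s$ and define

$$H^{-1}=\omega^{-2}\big(uu^T+\omega^{-1}M^{-1}\big). \tag{9}$$

Equivalently, $\|\dot z\|_H^2=\omega^2\min_\lambda\big(\lambda^2+\omega\|\dot z-\lambda u\|_M^2\big)$. An increment of size $\rho$ therefore has $\dot z=\lambda u+z'$ with

$$|\lambda|,\ |\Psi_s^T\dot s|,\ |\dot\mu|/\mu\ \le\ \rho/\omega,\qquad\qquad\|z'\|_M,\ \|\dot s\|_{M^{-1}}/m\ \le\ \rho/\omega^{3/2}\ \text{ and }\ \rho/\omega^{1/2},$$

respectively. Hence $|\dot\Psi|\lesssim\rho/\omega$ and $\tau^2\lesssim\rho^2/\omega$. For $\rho\le1$, part 4 gives

$$E(\dot z)\lesssim(\rho/\omega)^p+l^{p/2-1}\rho^p\omega^{-3p/2}\lesssim\rho^2/\omega,$$

since $\omega^{3p-2}=l^{p-2}$. Apply part 3 and multiply by $\omega$. □

The matrix (9) is diagonal plus a matrix of bounded rank. So are its inverse and its BFGS update, and all three are formed in $O(l)$ operations, counting powers and logarithms. Thus the Newton systems have the same form as for second order cones.

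We can now state the upper bound. For $R>0$, let $z^0$ have the blocks $(R\,l_j^{\theta(p_j)},0)$.

**Theorem 3.2** *Let $\vartheta$ be given by (2), and let $0<\epsilon<1$.*

1. *From a feasible pair with all $\delta_j\le0$ at $\mu_0$, a feasible pair with duality gap at most $\epsilon\vartheta\mu_0$ is found in $O(\sqrt\vartheta\ln(2/\epsilon))$ Newton steps. If $K$ has a further factor with a $\nu$-logarithmically homogeneous self-concordant barrier, the same holds with $\vartheta+\nu$ in place of $\vartheta$.*
2. *Suppose $(POCP)$ and $(DOCP)$ have optimal solutions $z^*$ and $(\pi^*,s^*)$ with zero duality gap, and $R\ge8\sqrt\vartheta\max(\|c\|,\|z^*\|,\|s^*\|)$. Then $O(\sqrt\vartheta\ln(2\vartheta/\epsilon))$ Newton steps give $z\in K$, $s\in K^*$ and $\pi$ with*
$$\|Az-b\|\le\epsilon\|Az^0-b\|,\qquad\|A^T\pi+s-c\|\le\epsilon\|z^0-c\|,\qquad z^Ts\le\epsilon R^2 .$$

**Proof:** Part 1 follows from Propositions 2.1 and 2.2 and Theorem 3.1.

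For part 2 we use the customary artificial problem, as in [8]:

$$
\begin{array}{ll}
\text{minimize}&c^Tz+R^2\xi\\
\text{subject to}&Az+\xi(b-Az^0)=b,\\
&(z^0-c)^T(z-z^0)+\zeta=R^2,\qquad z\in K,\ \ \xi,\zeta\ge0 .
\end{array}
$$

Its dual slacks are $s=c-A^T\pi+\eta(z^0-c)$, $R^2-(b-Az^0)^T\pi$ and $\eta$. The point $z=s=z^0$, $\xi=\eta=1$, $\zeta=R^2$, $\pi=0$ is feasible. With $\mu_0=R^2$, each $p$-order block has $m=1$ and $\Psi\le1+\ln2$, and both scalar blocks are centered. So part 1 applies.

The given optimal pair extends to a complementary pair with $\xi=\eta=0$. Its other two scalar components are

$$R^2+(z^0-c)^T(z^0-z^*)\qquad\text{and}\qquad R^2-(z^*-z^0)^T(c-s^*).$$

Both are at least $R^2/2$, since $\|z^0\|=R\sqrt\vartheta$. Differences of primal feasible points are orthogonal to differences of dual slacks. Hence every feasible pair has gap at least $(\xi+\eta)R^2/2$, and it suffices to reduce the gap to $\epsilon R^2/2$. □

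No choice of barrier gives this bound through the usual analysis. Bubeck, Cohen, Lee and Li [3, Lemma 11] showed that every self-concordant barrier for the cone has parameter $\Omega(l^{|1-2/p|})$; see also [11, Section 4.3]. For barriers invariant under sign changes and fixed $p\ne2$, their bound is $l$ up to logarithms. In contrast, $2\theta(p)<\min(|1-2/p|,2/3)$ for every $p\neq2$.

The exponent $\theta(p)$ is due to Adil, Kyng, Peng and Sachdeva [1], who obtained it for $\ell_p$ regression, a problem with one cone. A primal-dual reweighting method with the same exponent is given in [5]. For overdetermined regression, [7] replaces the number of rows by the number of columns, which we do not attempt. We know of no earlier additive bound of the form (2).

## 4 A lower bound

Let $K$ be the product of $k$ equal $p$-order cones of dimension $l+1$, and let $e$ have all blocks equal to $(1,0)$. For a subspace $L$, consider

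$$(P_L)\qquad\text{minimize } e^Tz\quad\text{subject to } z\in(e+L)\cap K .$$

The dual slacks are the points $s\in(e+L^\perp)\cap K^*$, and the gap is $z^Ts=e^Tz+e^Ts-k$. The pair $(e,e)$ is feasible and centered, with gap $k$.

A method learns about $L$ only through *queries* $(H,g)$, each answered by the solution $(u,v)$ of (1). The matrix $H\succ0$ is arbitrary, and all other computation is free.

We use a resisting oracle in the manner of [9]. Call a list of solutions of $Hu+v=g$ *consistent* if every $u$ in it is orthogonal to every $v$ in it. We shall produce consistent answers, a vector $\beta$ orthogonal to all the $v$, and a vector $\alpha$ orthogonal to all the $u$, with

$$e+\beta\in K,\qquad e+\alpha\in K^*,\qquad e^T\beta\le-5k/8,\qquad e^T\alpha\le-5k/8. \tag{10}$$

The answers are then correct for two subspaces. If $L$ is the orthogonal complement of the $v$, the optimal value is at most $3k/8$. If $L$ is the span of the $u$, it is at least $5k/8$.

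This task is symmetric in primal and dual, so we assume $p>2$. Put $\Delta=1/2-1/p$, so that $\theta=\Delta/(1+\Delta)$.

### 4.1 Reducing a query

A *frame* consists of orthogonal subspaces $\mathcal U,\mathcal V$ and matrices $B,C$ with $N$ columns, such that

$$C^TB=I,\qquad C^T\mathcal U=0,\qquad B^T\mathcal V=0.$$

These conditions remain true if $\mathcal U$ is enlarged to $\mathcal U^+=(\mathcal V+\operatorname{range}C)^\perp$.

**Proposition 4.1** *Given a frame and a query $(H,g)$, there is a query $(\tilde H,\tilde g)$ on $\mathbf R^N$ with the following property. Each solution of $\tilde H\tilde u+\tilde v=\tilde g$ lifts to a solution of $Hu+v=g$ with $u\in\mathcal U^++B\tilde u$ and $v\in\mathcal V+C\tilde v$. In particular $u\perp\mathcal V$, $v\perp\mathcal U$, $C^Tu=\tilde u$, $B^Tv=\tilde v$ and $u^Tv=\tilde u^T\tilde v$.*

**Proof:** The minimum of $\frac12u^THu-g^Tu$ over $\mathcal U^++B\tilde u$ is a strictly convex quadratic function of $\tilde u$. Write it as $\frac12\tilde u^T\tilde H\tilde u-\tilde g^T\tilde u$ plus a constant. At the minimizer, $v=g-Hu$ is orthogonal to $\mathcal U^+$, and differentiation gives $B^Tv=\tilde v$. Hence $v\in\mathcal V+C\tilde v$. □

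### 4.2 One cone

The first part of the next proposition lets one cone resist about $l^\theta$ queries. The second part lets us leave that cone in a complementary state, and continue with another.

**Proposition 4.2** *There is a constant $c_0=c_0(p)\in(0,1/32]$ with the following property. Let $1\le\Gamma\le2$, and let $T_0$ be an integer with $1\le T_0\le c_0l^\theta$. Then $T_0$ successive queries on $\mathbf R\times\mathbf R^l$ can be answered consistently, so that the spans $\mathcal U_0$ of the $u$ and $\mathcal V_0$ of the $v$ satisfy the following.*

1. *There are $(1,x)\perp\mathcal V_0$ and $(\Gamma,y)\perp\mathcal U_0$ with $\|x\|_p\le1/10$, $\|y\|_q\le1/10$ and $x^Ty=0$.*
2. *There are $(1,x^*)\perp\mathcal V_0$ and $(\Gamma,y^*)\perp\mathcal U_0$ with $\|x^*\|_p=\|y^*\|_q=1$ and $(x^*)^Ty^*=-1$.*

**Proof:** We maintain $\beta=(1,x)\perp\mathcal V_0$ and $\alpha=(\Gamma,y)\perp\mathcal U_0$ with $x^Ty=0$, starting from $x=y=0$. A scale $\varkappa>0$ is chosen below.

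*Reduction.* Let $X\subset\{0\}\times\mathbf R^l$ consist of the vectors orthogonal to $\mathcal U_0,\mathcal V_0,\alpha,\beta$. Take $\beta/\varkappa$ and $\varkappa\alpha/\Gamma$ as the first columns of $B$ and $C$, and an orthonormal basis of $X$ as the other columns of both. Proposition 4.1 turns the next query into a query $(\tilde H,\tilde g)$ on $\mathbf R\oplus X$.

Let $X'\subset X$ consist of the vectors orthogonal to $\tilde g$ and $\tilde H$-orthogonal to the first axis. Its codimension in $\mathbf R^l$ is at most $4T_0$. Let $\Pi$ be the orthogonal projection onto $X'$, and put $\Sigma=\operatorname{tr}(\Pi\tilde H\Pi)$.

*Two directions.* By averaging, there is a coordinate vector $f$ of $\mathbf R^l$, not used at an earlier query, such that $a=\Pi f$ satisfies

$$\|f-a\|^2\le16T_0/l\le1/2,\qquad a^T\tilde Ha\le4\Sigma/l .$$

Let $b$ be a standard Gaussian vector in $X'\cap a^\perp$. Then $b^T\tilde Hb$ has mean at least $\Sigma/2$, and its second moment is at most three times its squared mean. By the Paley-Zygmund inequality, it is at least $\Sigma/4$ with probability at least $1/12$. Also $\mathbf E\|b\|_p^p\lesssim l$. Choosing a suitable outcome and rescaling it, we obtain $b\in X'\cap a^\perp$ with

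$$b^T\tilde Hb=\lambda:=16\Sigma/l,\qquad\|b\|_p\lesssim l^{-\Delta}.$$

*The answer.* For any choice of signs, $w=\pm a\pm b$ satisfies

$$\lambda/4\le w^T\tilde Hw\le9\lambda/4,\qquad|a^Tw|\ge1/2,\qquad|b^T\tilde Hw|\ge\lambda/2 .$$

Put $u_0=\tilde g_0/(\tilde H_{00}+\lambda)$, where the index 0 refers to the first axis. Choose $t\ge0$ with $t^2w^T\tilde Hw=\lambda u_0^2$, and put $\tilde u=(u_0,tw)$. Then $\tilde v=\tilde g-\tilde H\tilde u$ has first coordinate $\lambda u_0$, and $\tilde u^T\tilde v=0$. We answer with the lift of this pair.

We have $|a^T\tilde u|\ge|u_0|/3$ and $|b^T\tilde v|\ge\lambda|u_0|/3$. So there are $|\sigma|,|\sigma'|\le3$ with $(1,\sigma a)\perp\tilde u$ and $(1,\sigma'b)\perp\tilde v$; we take both to be zero if $u_0=0$. The updates

$$y\leftarrow y+\Gamma\sigma a/\varkappa,\qquad x\leftarrow x+\varkappa\sigma'b$$

preserve all the orthogonality conditions. The two signs in $w$ determine the signs of $\sigma$ and $\sigma'$ independently.

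*Part 1.* Let $J$ be the gradient of $\frac12\|\cdot\|_p^2$. We use the standard inequality

$$\|x+h\|_p^2\le\|x\|_p^2+2J(x)^Th+(p-1)\|h\|_p^2.$$

Choose the sign of $\sigma'$ so that the linear term is nonpositive. After $T_0$ queries, $\|x\|_p\lesssim\varkappa\sqrt{T_0}\,l^{-\Delta}$.

Choose the sign of $\sigma$ in the same way for the Euclidean norm of the running sum of the vectors $\sigma(f-a)$. This sum then has norm $O(T_0/\sqrt l)$. Since the vectors $f$ are distinct,

$$\|y\|_q\lesssim\big(T_0^{1/q}+l^\Delta T_0/\sqrt l\big)/\varkappa\lesssim T_0^{1/q}/\varkappa .$$

Take $\varkappa$ to be a large constant times $T_0^{1/q}$. Then $\|y\|_q\le1/10$ and $\|x\|_p\lesssim T_0^{1+\Delta}l^{-\Delta}$. The latter is at most $1/10$ when $c_0$ is small.

*Part 2.* Let $Z=\{u-u_0\beta:u\in\mathcal U_0\}$, where $u_0$ is now the first coordinate of $u$. We regard $Z$ as a subspace of $\mathbf R^l$. Since $2T_0<l$, there is an $h\notin Z$ with $(0,h)\perp\mathcal V_0$.

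For $\rho\ge0$ and $0\le\lambda\le2$, let $w$ minimize $\frac12\|w\|_p^2+\lambda y^Tw$ over $x+\rho h+Z$. The minimizer is unique and continuous in $(\rho,\lambda)$, and $J(w)+\lambda y\perp Z$. Consider the two functions

$$\|w\|_p-1,\qquad\lambda-1+\frac{J(w)^Tx}{\Gamma\max(1,\|w\|_p)} .$$

The first is negative at $\rho=0$, by comparison with the point $x$, and positive for large $\rho$. The second is negative at $\lambda=0$ and positive at $\lambda=2$. By the Poincaré-Miranda theorem they have a common zero. At that zero put $x^*=w$ and $y^*=-J(w)$.

The norm and inner product conditions hold, and $(1,x^*)\perp\mathcal V_0$ by construction. Write $u\in\mathcal U_0$ as $u_0\beta+(0,\zeta)$ with $\zeta\in Z$. From $\alpha^Tu=0$ we get $y^T\zeta=-\Gamma u_0$. Therefore

$$(\Gamma,y^*)^Tu=u_0\big(\Gamma-J(w)^Tx-\lambda\Gamma\big)=0. \qquad\square$$

### 4.3 Protecting the unused cones

A query may involve all cones at once. In the next proposition, $X_0$ represents the cone in use and $X_3$ the cones kept for later. Two small spaces $X_1,X_2$ absorb the effect of the query on $X_3$.

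**Proposition 4.3** *Let $X_0\oplus X_1\oplus X_2\oplus X_3$ be an orthogonal sum with $\dim X_1,\dim X_2\ge2\dim X_0+7$. Let $e_1\in X_1$ and $e_2\in X_2$ be nonzero, and let $(H,g)$ be a query. After possibly interchanging the labels 1 and 2, there are unit vectors $\zeta_1\in X_1$, $\zeta_2\in X_2$ and a query $(H_0,g_0)$ on $X_0$ with the following property.*

*Each solution of $H_0u_0+v_0=g_0$ extends to a solution $u=u_0+\bar u$, $v=v_0+\bar v$ of $Hu+v=g$, where $\bar u,\bar v\perp X_0$ and*

$$\bar u^T\bar v=0,\qquad e_1^Tu=0,\qquad e_2^Tv=0 .$$

*Its components in $X_3$ are $u_3=(\zeta_1^Tu)\,a$ and $v_3=(\zeta_2^Tv)\,b$, for some $a,b\in X_3$ of norm at most $\sqrt2$.*

**Proof:** For $\lambda>0$, minimize $\frac12u^THu-g^Tu+\frac\lambda2\|u_3\|^2$ over $u_3$. This leaves a quadratic function of $u'\in X_0\oplus X_1\oplus X_2$, with data $(S_\lambda,g_\lambda)$. For the minimizing $u_3$, the vector $v=g-Hu$ has $v_3=\lambda u_3$, and its remaining part is $g_\lambda-S_\lambda u'$.

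Put $N=\dim X_0+3$. For $i=1,2$, let $m_i(\lambda)$ be the $(N+1)$-th smallest eigenvalue of the form $S_\lambda$ restricted to $X_i$. These functions are continuous, with values between the extreme eigenvalues of $H$. So we can fix $\lambda$ with $2\lambda=m_1(\lambda)+m_2(\lambda)$. Label the spaces so that $m_1\le\lambda\le m_2$.

Since $\dim X_i\ge2N+1$, every subspace of $X_i$ of codimension at most $N$ contains vectors with Rayleigh quotient at most $m_i$, and others with quotient at least $m_i$. Hence we can choose unit vectors $\zeta_1$ and then $\zeta_2$ such that:

- both are orthogonal to $g_\lambda$, and $S_\lambda$-orthogonal to $X_0$ and to $e_2$;
- $\zeta_1\perp e_1$, and $\zeta_2$ is $S_\lambda$-orthogonal to $\zeta_1$;
- the numbers $c_i=\zeta_i^TS_\lambda\zeta_i$ satisfy $c_1\le\lambda\le c_2$.

Restrict the quadratic function to the points $u_0+\rho e_2$ and minimize over $\rho$. This defines $(H_0,g_0)$. Given $u_0$, take the minimizing $\rho$ and put

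$$u'=u_0+\rho e_2+t\big(\zeta_1/\sqrt{c_1}+\zeta_2/\sqrt{c_2}\big).$$

For every $t$, the $X_0$-component of $v$ is $v_0$. Moreover $e_1^Tu=e_2^Tv=0$ and $\zeta_i^Tv=-t\sqrt{c_i}$. Thus

$$\bar u^T\bar v=\lambda\|u_3\|^2-2t^2.$$

This is nonnegative at $t=0$. It also equals $g^Tu-u^THu-u_0^Tv_0$, which tends to $-\infty$ as $t\to\infty$. Choose $t\ge0$ where it vanishes. Then

$$\|u_3\|=t\sqrt{2/\lambda}\le\sqrt2\,|\zeta_1^Tu|,\qquad\|v_3\|=t\sqrt{2\lambda}\le\sqrt2\,|\zeta_2^Tv|. \qquad\square$$

### 4.4 Many cones

**Theorem 4.1** *Let $1<p<\infty$ with $p\ne2$. There are $c_p>0$ and $l_0(p)$ such that the following holds for $l\ge l_0(p)$, if $k=1$ or $k$ is sufficiently large in terms of $l$ and $p$. Every deterministic method that finds the optimal value of $(P_L)$ with error less than $k/8$, for all $L$, makes at least*

$$c_p\sqrt k\;l^{\theta(p)}$$

*queries on some $L$. Conversely, $O(\sqrt k\,l^{\theta(p)})$ queries suffice for all $k$ and $l$.*

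**Proof:** The last statement is Theorem 3.2, started at $(e,e)$ with $\mu_0=l^{-2\theta}$.

For the lower bound let $T_0=\lfloor c_0l^\theta\rfloor\ge1$. If $k=1$, use part 1 of Proposition 4.2 with $\Gamma=1$. Then $\beta=-\frac34(1,x)$ and $\alpha=-\frac34(1,y)$ satisfy (10).

Now let $k$ be large, and put $\omega=\lfloor\sqrt k\rfloor$. We answer $Q=\lfloor\sqrt k/100\rfloor$ rounds of $T_0$ queries each, and put $T=QT_0$. It suffices to achieve (10) after these $T$ queries. In the rest of the proof, implied constants may depend on $l$ and $p$. They affect only how large $k$ must be.

*The state.* We keep a frame whose $N$ coordinates are split into *active* coordinates and the coordinates of the *fresh* cones. We also keep orthogonal subspaces $\mathcal U_0,\mathcal V_0$ of the active space. All answers so far will satisfy

$$u\in\mathcal U+B\mathcal U_0,\qquad v\in\mathcal V+C\mathcal V_0, \tag{11}$$

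which makes them consistent. Between rounds we carry two active vectors $\hat\beta\perp\mathcal V_0$ and $\hat\alpha\perp\mathcal U_0$.

Initially $B=C=I$ and all four subspaces are zero. The first $\lceil3k/4\rceil$ cones are active, and $\hat\beta=\hat\alpha=-e$ on them. The other cones are fresh.

*Opening a round.* Add $B\mathcal U_0$ to $\mathcal U$ and $C\mathcal V_0$ to $\mathcal V$, and reset $\mathcal U_0,\mathcal V_0$ to zero. Select one fresh *main* cone and $2\omega$ fresh *auxiliary* cones, by a rule given below. On the main cone set $\hat\beta=\hat\alpha=(\omega,0)$. On auxiliary cone $i$ set

$$\hat\beta=-\tfrac12(1,x_i),\qquad\hat\alpha=-\tfrac12(1,y_i),\qquad\|x_i\|_p\le1,\quad\|y_i\|_q\le1 .$$

Put $\Gamma=\hat\alpha^T\hat\beta/\omega^2$. The new frame has first columns $B\hat\beta/\omega$ and $C\hat\alpha/(\omega\Gamma)$. It keeps the columns of the last $l$ coordinates of the main cone, and those of the remaining fresh cones. The first $1+l$ coordinates are now the active ones.

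*Answering a query.* Enlarge $\mathcal U$ to $\mathcal U^+$ and reduce the query by Proposition 4.1. Then apply Proposition 4.3 with the following spaces. The space $X_0$ is the active space. Each of $X_1,X_2$ consists of three fresh cones, and $e_i$ is the restriction of $e$ to $X_i$. The other fresh cones form $X_3$. The dimension condition holds because $l\ge32$.

Answer $(H_0,g_0)$ by Proposition 4.2, then extend and lift that answer. Add $B\bar u$ and $Be_2$ to $\mathcal U$, add $C\bar v$ and $Ce_1$ to $\mathcal V$, and add $u_0,v_0$ to $\mathcal U_0,\mathcal V_0$. Replace $B$ and $C$ by the maps

$$w\mapsto B\big(w-(b^Tw)\zeta_2\big),\qquad w\mapsto C\big(w-(a^Tw)\zeta_1\big),\qquad w\in X_0\oplus X_3. \tag{12}$$

The identities in Proposition 4.3 show that this is again a frame, and that (11) holds. Write $a^t,b^t$ for the vectors $a,b$ of query $t$, extended by zero to all cones.

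*Closing a round.* Put $\hat\beta=\omega(1,x^*)$ and $\hat\alpha=\omega(\Gamma,y^*)$, using part 2 of Proposition 4.2. This reduces $\hat\alpha^T\hat\beta$ by $\omega^2$, which is exactly what the main cone added. Each auxiliary cone added a number in $[0,1/2]$. So between rounds $\hat\alpha^T\hat\beta$ lies in $[3k/4,\ 3k/4+1+k/100]$. For large $k$ this gives $1\le\Gamma\le2$ in every round, as required.

*The final vectors.* After the last round, express $\hat\beta$ in the original coordinates by undoing the frame changes in reverse order. When (12) is undone at query $t$, it inserts a vector $\sigma_t\zeta_2$. At that moment we also add $l|\sigma_t|e_2$, whose image lies in $\mathcal U$. The resulting vector $\beta$ lies in $\mathcal U+B\hat\beta$, so it is orthogonal to all answers $v$.

It has the form $\beta=\beta^\circ+\sum_t\beta^t$. Here $\beta^\circ$ equals $-(1,0)$ on the initial cones, $\omega(1,x^*)$ on the main cones, $-\frac12(1,x_i)$ on the auxiliary cones, and zero elsewhere. The other terms are

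$$\beta^t=\sigma_t\zeta_2+l|\sigma_t|e_2\in K,\qquad\sigma_t=-(b^t)^T\beta, \tag{13}$$

with $\zeta_2,e_2$ taken from query $t$. Hence $e+\beta\in K$. Each round contributes zero to $e^T\beta^\circ$, and therefore

$$e^T\beta\le-3k/4+O\Big(\sum_t|\sigma_t|\Big). \tag{14}$$

Construct $\alpha$ and $\alpha^\circ$ in the same way from $\hat\alpha,a^t,\zeta_1,e_1$. On a main cone, $\alpha^\circ$ equals $\omega(1,y^*)$. It remains to select the cones so that the sum in (14), and its dual counterpart, are $o(k)$.

*Selecting the cones.* The *load* of cone $i$ is $\sum_t(\|a^t_i\|^2+\|b^t_i\|^2)$, summed over the queries so far, where the subscript denotes the block. A load does not change once its cone has been selected. The total load is at most $4T$.

We select $Q(2\omega+1)+6T\le k/50+O(\sqrt k)$ cones in all, so at least $k/8$ are always fresh. At least $k/16$ of those have load at most $64T/k=O(k^{-1/2})$. We select only such cones.

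Let $S\in\mathbf R^{2T}$ list the numbers $(b^t)^T\beta^\circ$ and $(a^t)^T\alpha^\circ$. Cone $i$ contributes $\Lambda_i(\beta^\circ_i,\alpha^\circ_i)$ to $S$. The linear map $\Lambda_i$ is known when the cone is selected, and has norm $O(k^{-1/4})$.

At the start of a round, let $S'$ be the contribution of the earlier rounds. Take any $2\omega+1$ fresh cones of small load, and put

$$h_i=\max\big\{(S')^T\Lambda_i\big((1,x),(1,y)\big):\ \|x\|_p\le1,\ \|y\|_q\le1\big\}.$$

A cone $j$ with the least $h_j$ becomes the main cone. For the others, $(x_i,y_i)$ is a maximizer. Whatever $(x^*,y^*)$ turns out to be, the contribution of the round has inner product with $S'$ at most

$$\omega h_j-\tfrac12\sum_{i\ne j}h_i\le0.$$

The norm of this contribution is $O(\omega k^{-1/4})=O(k^{1/4})$. Summing squares over the $Q$ rounds gives $\|S\|=O(\sqrt k)$.

*The size of the corrections.* We have $(b^t)^T\beta^{t'}=0$ for $t\ge t'$. By (13), $\sigma=(\sigma_t)$ therefore satisfies

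$$\sigma+Y\sigma=-S_1,$$

where $S_1$ is the first half of $S$ and $Y$ is strictly triangular. Column $t'$ of $Y$ lists the numbers $(b^t)^T\beta^{t'}/\sigma_{t'}$, and is zero if $\sigma_{t'}=0$. By the load bound, each column has norm $O(k^{-1/4})$. Since $T=O(\sqrt k)$, we get $\|Y\|=O(1)$.

Split the indices into $O(1)$ consecutive intervals, short enough that every diagonal block of $Y$ has norm at most $1/2$. Block back substitution gives $\|\sigma\|=O(\|S\|)$. Hence

$$\sum_t|\sigma_t|\le\sqrt T\,\|\sigma\|=O(k^{3/4}).$$

The same argument applies to $\alpha$. For large $k$, (14) and its dual counterpart give (10). □

## 5 Conclusion

For exponents bounded away from 1 and $\infty$, a $p$-order cone of dimension $l+1$ can be charged $l^{2\theta(p)}$ in the usual square root bound on the number of Newton steps. These charges add up over cones with any such exponents, and with the barrier parameters of other cones. For fixed $p\ne2$ and large $l$, the charge is smaller by a power of $l$ than the parameter of every self-concordant barrier.

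For deterministic methods based on Newton systems, the resulting bound $\sqrt k\,l^{\theta(p)}$ is optimal at constant accuracy, both for one large cone and for sufficiently many equal ones. We have not determined the complexity for intermediate $k$. Our lower bound also says nothing about randomized methods or about the factor $\ln(1/\epsilon)$.
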